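# Ordinary Lagrange Multipliers and the Least Exact Penalty in Sharp Augmented Lagrangian Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonconvex problems with $m$ equality constraints, continuous data and a compact underlying set. We ask how much penalty is wasted when the multiplier of the sharp augmented Lagrangian is taken from the ordinary Lagrangian dual. For one constraint, twice the least exact penalty always suffices, and the factor 2 is best possible. For two constraints no factor suffices. For any $m$ we bound the excess over twice the least penalty, both at a given right-hand side and in mean square over a cube of right-hand sides. Suppose that the least penalty is at most $c$ and the convexified value function has slopes at most $M$ near the cube. Then the excess is typically at most of order $\sqrt{m\mu cM}$, where $\mu\leqslant1$ is a rounding radius divided by the size of the cube and $c\leqslant M$. For every $m\geqslant2$ the resulting tail estimate is attained up to an absolute constant at all thresholds between $2c$ and $M/4$. For separable problems with $N$ bounded blocks and a cube of side proportional to $N$, the excess is $O(N^{-1/2})$ in root mean square.

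**Key words:** Nonconvex programming; Sharp augmented Lagrangian; Exact penalty; Lagrangian relaxation; Modified subgradient method

**Mathematical Subject Classifications:** 90C26; 90C46; 90C11

## 1. Introduction

Let $S$ be a nonempty compact space, and let $f_0:S\to R$ and $f:S\to R^m$ be continuous. The norm of $R^m$ is Euclidean. For $b\in f(S)$ we study the problem

$$(P_b)\qquad \text{minimize } f_0(x)\ \text{ over all } x\in S \text{ with } f(x)=b .$$

Its value is the perturbation function $h(b)$, which we set equal to $+\infty$ outside $f(S)$. The sharp augmented Lagrangian and its dual function are

$$L_b(x,u,c)=f_0(x)+c\|f(x)-b\|-\langle u,f(x)-b\rangle,\qquad H_b(u,c)=\min_{x\in S}L_b(x,u,c).$$

A pair $(u,c)\in R^m\times R_+$ is called *exact* at $b$ if $H_b(u,c)=h(b)$, that is, if

$$h(y)\geqslant h(b)+\langle u,y-b\rangle-c\|y-b\|\quad\text{for all } y. \tag{1}$$

For every larger penalty the minimizers of the Lagrangian are then precisely the solutions of $(P_b)$; see Gasimov (2002, Theorem 3). We write

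$$\pi(b,u)=\inf\{c\geqslant0\mid (u,c)\text{ is exact at } b\},\qquad \pi^*(b)=\inf_u\pi(b,u),$$

and call $\pi^*(b)$ the *least exact penalty*.

Putting $c=0$ gives the ordinary dual function. Its supremum is the value at $b$ of the convex envelope $g$ of $h$. On $K=\operatorname{conv}f(S)$ this envelope is

$$g(y)=\min\{E f_0(\xi)\mid Ef(\xi)=y\}, \tag{2}$$

where $\xi$ runs over the finitely valued random points of $S$. The maximizers of $H_b(\cdot,0)$ are the elements $\lambda\in\partial g(b)$; cf. Rockafellar (1970). We call them *ordinary multipliers*.

The modified subgradient method of Gasimov (2002) updates $u$ and $c$ together and leaves the first multiplier free. This choice matters: we shall see that it determines the final penalty up to a constant factor. An ordinary multiplier is the obvious candidate. It needs no penalty when there is no duality gap, and it is computed from a relaxation that preserves separability. This leads to the following question.

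*How does $\pi(b,\lambda)$ compare with $\pi^*(b)$?*

The sharp Lagrangian goes back to Rockafellar and Wets (1998) and Azimov and Gasimov (1999). Burachik et al. (2006) developed the convergence theory of the modified subgradient method. For integer and mixed-integer programs, finite exact penalties were obtained by Boland and Eberhard (2015) and Feizollahi et al. (2017). The latter authors work with the multiplier of the linear relaxation. Gu et al. (2020) proved that a penalty of polynomial encoding length suffices. Peng et al. (2026) described all exact pairs and the least exact penalty, and showed that a nonzero multiplier may lower the penalty. These works give sufficient penalties or characterize the least one. We know of no earlier estimate of $\pi(b,\lambda)$ in terms of $\pi^*(b)$.

The purpose of this paper is to give such estimates and to show when they are best possible.

- For $m=1$ we have $\pi(b,\lambda)\leqslant2\pi^*(b)$. For $m=2$ the ratio is unbounded (Section 2).
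- If $g$ is affine on a ball of radius $s$ about $b$, then $\pi(b,\lambda)\leqslant(2+\rho/s)\pi^*(b)$. Here $\rho$ measures how far a solution of (2) has to be rounded (Section 3.1).
- On a cube inside $K$, the excess of $\pi(b,\lambda)$ over $2\pi^*(b)$ obeys a square root law in mean square. No regularity of $h$ is required (Section 3.2).
- For $m\geqslant2$ and thresholds between $2c$ and $M/4$, the corresponding tail bound is sharp in all its parameters. For $m=2$ it is sharp even among separable problems (Section 4).

Some of the ideas have precedents. Páles (2003) decomposed approximately convex functions of one variable into convex and Lipschitz parts, and our Theorem 2 may be read as a pointwise counterpart of this. The same contrast between dimensions one and two, with the same constant 2, occurs in martingale transport; see Jourdain and Margheriti (2020) and Brückerhoff and Juillet (2021). Lemma 2 is the Shapley–Folkman argument of Aubin and Ekeland (1976), in the form used by Udell and Boyd (2016). The setting of Corollary 1 is that of Gomory (1965). Lemma 3 is akin to the estimates for gradients of convex functions in Chazal et al. (2010) and Carlier et al. (2024).

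## 2. Exact pairs

LEMMA 1. *Let $b\in f(S)$.*

*(a) $\pi(b,v)\leqslant\pi(b,u)+\|u-v\|$ for all $u,v$.*

*(b) If $b\in\operatorname{int}K$ and $\pi^*(b)<\infty$, then $(u,\pi^*(b))$ is exact for some $u$.*

*(c) If $h$ is finite near $b$ and differentiable at $b$, then $\pi(b,u)\geqslant\|u-\nabla h(b)\|$.*

*Proof.* Part (a) follows from (1) and the Cauchy–Schwarz inequality. Part (c) follows by letting $y\to b$ in (1) along rays.

For (b), an exact pair satisfies
$$\langle u,y-b\rangle\leqslant\max f_0-h(b)+c\operatorname{diam}f(S)$$
on $f(S)$, and hence on $K$. As $b\in\operatorname{int}K$, the multiplier stays bounded when $c$ does. Since (1) is preserved in the limit, the infimum is attained. □

The function $h$ is lower semicontinuous, so the triples $(b,u,c)$ satisfying (1) form a closed set. In particular $\pi$ and $\pi^*$ are Borel functions.

We now recall the modified subgradient method. Given $(u_k,c_k)$, let $x_k$ minimize $L_b(\cdot,u_k,c_k)$ and put $y_k=f(x_k)-b$. We regard the method as stopped once $(u_k,c_k)$ is exact, which is the case if $y_k=0$. Otherwise,

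$$u_{k+1}=u_k-s_ky_k,\qquad c_{k+1}=c_k+(s_k+\varepsilon_k)\|y_k\|,\qquad s_k,\varepsilon_k>0 .$$

The following elementary theorem shows that the method cannot repair a poor first multiplier. The stepsizes in (b) are those of Gasimov (2002, Theorem 9).

THEOREM 1. *Let $c_1=0$ and $\pi_1=\pi(b,u_1)$.*

*(a) If the iterates stop at, or converge to, an exact pair $(\bar u,\bar c)$, then $\bar c\geqslant\pi_1/2$.*

*(b) Suppose that $\pi_1<\infty$ and*
$$s_k=\frac{h(b)-H_b(u_k,c_k)}{5\|y_k\|^2},\qquad 0<\varepsilon_k<s_k .$$
*Then the iterates stop at, or converge to, an exact pair with $\bar c\leqslant3\pi_1$.*

*Proof.* Put $d_k=u_k-u_1$. Since $\|u_{k+1}-u_k\|\leqslant c_{k+1}-c_k$, we have $\|d_k\|\leqslant c_k$. Lemma 1(a) then gives $\pi_1\leqslant\bar c+\|\bar u-u_1\|\leqslant2\bar c$, which is (a).

For (b), put $\hat y_k=y_k/\|y_k\|$ and $\tau_k=(h(b)-H_b(u_k,c_k))/\|y_k\|$. Then $d_{k+1}=d_k-\tau_k\hat y_k/5$ and $\tau_k/5\leqslant c_{k+1}-c_k\leqslant\tau_k$. Exactness of $(u_1,\pi_1)$, applied at $x_k$, yields

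$$\tau_k\leqslant\pi_1-c_k+\langle d_k,\hat y_k\rangle .$$

Hence $c_{k+1}\leqslant\pi_1+\|d_k\|$. If $c_k<\pi_1$, then $\|d_{k+1}\|\leqslant c_{k+1}\leqslant2\pi_1$. If $c_k\geqslant\pi_1$, then $\langle d_k,\hat y_k\rangle\geqslant\tau_k$, and so $\|d_{k+1}\|\leqslant\|d_k\|$. By induction $\|d_k\|\leqslant2\pi_1$, and therefore $c_k\leqslant3\pi_1$.

In an infinite run it follows that $\sum\tau_k<\infty$, so the iterates converge. Since $y_k$ is bounded, $H_b(u_k,c_k)\to h(b)$. The limit is exact by continuity of $H_b$. □

For one constraint an ordinary multiplier is always a good choice.

THEOREM 2. *If $m=1$, $b\in f(S)$ and $\lambda\in\partial g(b)$, then $\pi(b,\lambda)\leqslant2\pi^*(b)$.*

*Proof.* Let $Y$ be the set of minimizers of $h(y)-\lambda(y-b)$. The minimal value is $g(b)$. If $\xi$ solves (2) at $b$, then $f(\xi)\in Y$ with probability one, so $b\in\operatorname{conv}Y$.

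If $b\in Y$, then $\pi(b,\lambda)=0$. Otherwise $Y$ contains points $y_-<b<y_+$. For any exact pair $(u,c)$,

$$h(b)+u(y_\pm-b)-c|y_\pm-b|\leqslant h(y_\pm)\leqslant h(b)+\lambda(y_\pm-b).$$

These two inequalities give $|u-\lambda|\leqslant c$. By Lemma 1(a), $\pi(b,\lambda)\leqslant2c$. □

EXAMPLE 1. Minimize $x_2$ subject to $x_1+x_2=b$, where $x_1\in\{-N,\dots,N\}$ and $x_2\in[0,1]$. Here $h(y)=y-\lfloor y\rfloor$ on $[-N,N+1)$, and $g=0$ on $[-N,N]$.

Let $b\in(-N,N)$ have fractional part $\tau\in(0,1/2]$. Then $\lambda=0$, and $y=\lfloor b\rfloor$ in (1) shows that $\pi(b,0)\geqslant1$. On the other hand, the pair defined by $u+c=1$ and $u-c=-\tau/(1-\tau)$ satisfies (1). Thus
$$\pi^*(b)\leqslant\frac1{2(1-\tau)},$$
and the factor 2 cannot be lowered.

EXAMPLE 2. Let $m=2$ and $b=0$. Let $S$ consist of four points at which $(f;f_0)$ takes the values

$$(0,0;\,0),\qquad(n,1;\,-n),\qquad(-n,1;\,-n),\qquad(0,-1;\,0),$$

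where $n>0$. The origin is interior to the triangle formed by the last three values of $f$. The unique ordinary multiplier is $\lambda=(0,-n/2)$. The last point gives $\pi(0,\lambda)\geqslant n/2$, whereas $\pi(0,0)<1$. So with two constraints an ordinary multiplier can be arbitrarily worse than the zero multiplier.

## 3. Estimating the penalty

We say that the problem has *rounding radius* $\rho$ if, for every $y\in K$, some solution $\xi$ of (2) satisfies $E\|f(\xi)-y\|\leqslant\rho$. We do not require $\rho$ to be minimal. If $h$ is convex, one may take $\rho=0$.

LEMMA 2. *The following numbers are rounding radii.*

*(a) For any problem, $\rho=\operatorname{diam}f(S)/\sqrt2$.*

*(b) For a separable problem with $S=\prod_{i=1}^NS_i$, $f_0=\sum f_{0i}(x_i)$, $f=\sum f_i(x_i)$ and $\operatorname{diam}f_i(S_i)\leqslant\Delta$, the number $\rho=\Delta\sqrt{m/2}$.*

*(c) Let $f_0$ be linear and $f(x)=Ax$. Let $S$ be a box in which some variables are required to be integers and have integer bounds. If their columns in $A$ have norm at most $\Delta$, then $\rho=\Delta\sqrt m/2$.*

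*Proof.* (a) If $\xi'$ is an independent copy of $\xi$, then $E\|f(\xi)-y\|^2=\frac12E\|f(\xi)-f(\xi')\|^2$.

(b) Take a solution of (2), and let $F_i\subset S_i$ be the finite support of its $i$th component. Choose probability vectors on the sets $F_i$ so as to minimize the mean of $f_0$, subject to the mean of $f$ being $y$. This is a linear program with $N+m$ equations and value $g(y)$. In a basic optimal solution at most $m$ blocks have more than one positive weight. Sample the blocks independently. The variances add, and each is at most $\Delta^2/2$ by the identity in (a).

(c) Here $g$ is the value function of the linear relaxation. An optimal vertex has at most $m$ variables strictly between their bounds. Round the integer ones independently to adjacent integers, preserving their means. Each contributes a variance of at most $\Delta^2/4$. □

### 3.1. A FIXED RIGHT-HAND SIDE

For $\gamma\geqslant0$ let

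$$\partial_\gamma g(b)=\{v\mid g(y)\geqslant g(b)+\langle v,y-b\rangle-\gamma\ \text{ for all } y\in K\}.$$

This is the set of $\gamma$-optimal solutions of the ordinary dual problem. The next theorem places every exact multiplier near such a set.

THEOREM 3. *Let the problem have rounding radius $\rho$. If $(u,c)$ is exact at $b$, then there is $v\in\partial_{c\rho}g(b)$ with $\|u-v\|\leqslant c$. Consequently, if $b\in\operatorname{int}K$, $\pi^*(b)<\infty$ and $\lambda\in\partial g(b)$, then*

$$\pi(b,\lambda)\leqslant2\pi^*(b)+\max\{\|v-\lambda\|\mid v\in\partial_{\rho\pi^*(b)}g(b)\}. \tag{3}$$

*Proof.* Let $y\in K$, and let $\xi$ be as in the definition of $\rho$. By (1),

$$f_0(\xi)\geqslant h(b)+\langle u,f(\xi)-b\rangle-c\|f(\xi)-b\| .$$

Take expectations, and use $E\|f(\xi)-b\|\leqslant\|y-b\|+\rho$ and $h(b)\geqslant g(b)$. We obtain

$$\min_{y\in K}\ \max_{\|v-u\|\leqslant c}\ \{g(y)-\langle v,y-b\rangle\}\geqslant g(b)-c\rho .$$

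Both sets are compact and convex. The expression in braces is convex and lower semicontinuous in $y$, and affine in $v$. By the minimax theorem (Sion, 1958), a single $v$ with $\|v-u\|\leqslant c$ satisfies the inequality for all $y\in K$. This is the first assertion.

By Lemma 1(b) we may take $c=\pi^*(b)$. Lemma 1(a) then gives
$$\pi(b,\lambda)\leqslant c+\|u-\lambda\|\leqslant2c+\|v-\lambda\|.\qquad\square$$

COROLLARY 1. *Let $b\in f(S)$. If $g$ is finite and affine on the ball of radius $s>0$ about $b$, then*

$$\pi(b,\lambda)\leqslant(2+\rho/s)\,\pi^*(b).$$

*In particular, in the setting of Lemma 2(c), suppose that the linear relaxation has an optimal basis matrix $B$ whose basic variables are at distance at least $\tau>0$ from their bounds. Then its multiplier satisfies*

$$\pi(b,\lambda)\leqslant\Big(2+\frac{\sqrt m\,\Delta\,\|B^{-1}\|}{2\tau}\Big)\pi^*(b).$$

*Proof.* If $v\in\partial_\gamma g(b)$, then $\langle v-\lambda,y-b\rangle\leqslant\gamma$ on the ball. Hence $\|v-\lambda\|\leqslant\gamma/s$, and (3) applies. In the linear case the basis stays optimal on the ball of radius $s=\tau/\|B^{-1}\|$. □

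The last factor contains neither the objective coefficients nor the number of variables.

### 3.2. MOST RIGHT-HAND SIDES

The last term of (3) can be large at a given $b$, but not at many. This rests on the following lemma.

LEMMA 3. *Let $\varphi$ be convex and $M$-Lipschitz on $[-2\ell,2\ell]$, and let $\gamma\geqslant0$. For $|\beta|\leqslant\ell$ let $d_\gamma(\beta)$ be the length of the interval*

$$D_\gamma(\beta)=\{v\mid\varphi(z)\geqslant\varphi(\beta)+v(z-\beta)-\gamma\ \text{ for all } |z|\leqslant2\ell\}.$$

*Then*

$$\int_{-\ell}^{\ell}d_\gamma(\beta)^2\,d\beta\leqslant16\gamma\,(M+\gamma/\ell). \tag{4}$$

*If $\ell+\frac12$ is a positive integer, then the sum of $d_\gamma(\beta)^2$ over the integers $\beta\in[-\ell,\ell]$ is at most $16\gamma'(M+\gamma'/\ell)$, where $\gamma'=2\gamma+M$.*

*Proof.* Taking $z=\beta\pm\ell$ shows that $|v|\leqslant M+\gamma/\ell$ on $D_\gamma(\beta)$. For almost every $\beta$ the derivative $\varphi'(\beta)$ exists and lies in $D_\gamma(\beta)$. For such $\beta$,

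$$d_\gamma(\beta)^2\leqslant4\int_{D_\gamma(\beta)}|v-\varphi'(\beta)|\,dv .$$

We integrate over $\beta$ and exchange the order of integration. For fixed $v$, the set $I_v=\{\beta\mid v\in D_\gamma(\beta)\}$ is an interval. On it the convex function $\varphi(\beta)-v\beta$ stays within $\gamma$ of its minimum over $[-2\ell,2\ell]$. Its total variation on $I_v$ is therefore at most $2\gamma$:

$$\int_{I_v}|\varphi'(\beta)-v|\,d\beta\leqslant2\gamma .$$

The relevant values of $v$ lie in an interval of length $2(M+\gamma/\ell)$, and (4) follows.

Now let $\beta$ be an integer, $v\in D_\gamma(\beta)$ and $|\sigma|\leqslant\frac12$. Since $\ell\geqslant\frac12$,
$$\varphi(\beta+\sigma)-\varphi(\beta)-v\sigma\leqslant M+\gamma/(2\ell)\leqslant M+\gamma .$$
Hence $D_\gamma(\beta)\subset D_{\gamma'}(\beta+\sigma)$. The unit intervals centred at the integers tile $[-\ell,\ell]$, so it remains to apply (4) with $\gamma'$. □

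For $c>0$ and $b\in\operatorname{int}K$ define the *excess*

$$\eta_c(b)=\max_{\lambda\in\partial g(b)}\big(\pi(b,\lambda)-2\pi^*(b)\big)_+\quad\text{if } b\in f(S)\text{ and }\pi^*(b)\leqslant c,$$

and put $\eta_c(b)=0$ otherwise. For a cube $Q$ with sides parallel to the axes, $2Q$ and $3Q$ denote the concentric cubes with doubled and tripled side.

THEOREM 4. *Let the problem have rounding radius $\rho$, and let $Q$ be a cube of side $2\ell$ with $2Q\subset K$. Suppose that $g$ is $M$-Lipschitz in each coordinate on $2Q$. If $b$ is uniformly distributed in $Q$, then*

$$E\,\eta_c(b)^2\leqslant\frac{8m\gamma}{\ell}\Big(M+\frac\gamma\ell\Big),\qquad\gamma=c\rho . \tag{5}$$

*If $Q$ has an integer centre and $\ell+\frac12$ is a positive integer, then (5) also holds for $b$ uniformly distributed over the integer points of $Q$, with $\gamma=2c\rho+M$.*

*Proof.* By (3), $\eta_c(b)\leqslant\operatorname{diam}\partial_{c\rho}g(b)$. Restrict $g$ to the line through $b$ parallel to the $i$th axis, and let $d^{(i)}(b)$ be the corresponding length $d_{c\rho}$ from Lemma 3. The $i$th coordinates of all elements of $\partial_{c\rho}g(b)$ lie in an interval of that length. Hence

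$$\eta_c(b)^2\leqslant\sum_{i=1}^m d^{(i)}(b)^2 .$$

Average the $i$th term first over the $i$th coordinate. This coordinate ranges over an interval of length $2\ell$, or over $2\ell$ integers. In either case Lemma 3 bounds the average by $8\gamma(M+\gamma/\ell)/\ell$. □

Put $\mu=\rho/\ell$ and suppose that $\mu c\leqslant M$. For $b$ uniform in $Q$, Chebyshev's inequality gives

$$\Pr\{\eta_c(b)\geqslant t\}\leqslant\frac{16\,m\mu cM}{t^2}. \tag{6}$$

Thus the typical excess is at most a constant times the geometric mean of $c$ and $m\mu M$. For large separable problems $\mu$ is small.

COROLLARY 2. *Consider a separable problem as in Lemma 2(b), in which each $f_{0i}$ has oscillation at most $\Omega$. Let $Q$ have side $2\theta N$, and suppose that $3Q\subset K$. Then, for $b$ uniform in $Q$,*

$$E\,\eta_c(b)^2\leqslant\frac{8m\gamma}{\theta^2N}\Big(\Omega+\frac\gamma N\Big),\qquad\gamma=c\Delta\sqrt{m/2}.$$

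*Proof.* The convex function $g$ has oscillation at most $N\Omega$ on $3Q$. It is therefore Lipschitz in each coordinate on $2Q$ with constant $M=\Omega/\theta$. Apply Lemma 2(b) and Theorem 4. □

## 4. Sharpness of the estimates

The factor 2 in the definition of $\eta_c$ cannot be lowered in Theorem 4. In Example 1 take $Q=[-N/2,N/2]$, $M=0$, $\rho=\frac12$ and $c=1$. The right-hand side of (5) tends to zero as $N\to\infty$. With a factor smaller than 2, the excess would stay bounded away from zero on a fixed fraction of $Q$.

We now show that the remaining term is also necessary.

THEOREM 5. *Let $m\geqslant2$, $\ell>0$, $0<\mu\leqslant1$ and $0<c\leqslant t\leqslant M/2$. There is a problem with piecewise linear data that satisfies the assumptions of Theorem 4 with $\rho=\mu\ell$ and has the following properties.*

*(a) $3Q\subset f(S)$, and $\pi^*(b)\leqslant c$ for every $b\in f(S)$.*

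*(b) On a subset $Q'\subset Q$ of relative measure at least*
$$\frac1{30}\min\Big\{1,\frac{m\mu cM}{t^2}\Big\}$$
*the ordinary multiplier is unique and $\pi(b,\lambda)\geqslant t$.*

*(c) There is a convex problem with the same ordinary dual functions whose penalty function $\pi_0$ satisfies $\pi(b,u)+\pi_0(b,u)\geqslant t$ for all $b\in Q'$ and all $u$.*

*Proof.* Multiplying $f$ and $f_0$ by a common positive factor changes neither penalties nor slopes. So we may take $\ell=1$ and $Q=[-1,1]^m$. Put

$$n=\Big\lfloor\frac M{2t}\Big\rfloor\geqslant\frac M{4t},\qquad w=\min\Big\{\frac{c\mu}{2t},\frac1{2mn}\Big\},\qquad r_j=1-(2j-1)w\quad(1\leqslant j\leqslant n).$$

On $[0,\infty)$ define

$$F(r)=2t\sum_{j=1}^n(r-r_j)_+,\qquad G(r)=t\sum_{j=1}^n\big[(r-r_j+w)_++(r-r_j-w)_+\big].$$

Both functions are convex, nondecreasing and $M$-Lipschitz. Their difference is
$$G(r)-F(r)=t\sum_j(w-|r-r_j|)_+ ,$$
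and the terms of this sum are positive on disjoint intervals. Therefore

$$0\leqslant G-F\leqslant tw\leqslant c\mu/2,\qquad|G'-F'|=t\ \text{ a.e. on } J=(1-2nw,\,1). \tag{7}$$

Write $x=(p,q)\in R\times R^{m-1}$, and let $\psi(p)=c\operatorname{dist}(p,2\mu\mathbb Z)$. Choose a multiple $a\geqslant3$ of $2\mu$. Let $S=[-a,a]\times[-3,3]^{m-1}$, $f(x)=x$ and

$$f_0(p,q)=h(p,q)=\max\{\,G(\|q\|_\infty),\ F(\|q\|_\infty)+\psi(p)\,\}. \tag{8}$$

The function $G(\|q\|_\infty)$ is a convex minorant of $h$, and it equals $h$ whenever $p\in2\mu\mathbb Z$. Rounding $p$ at random to the adjacent multiples of $2\mu$, with mean $p$, moves it by at most $\mu$ on average. Hence $g(p,q)=G(\|q\|_\infty)$, and $\mu$ is a rounding radius.

(a) At any $b\in S$, the active function in (8) is a minorant of $h$ that agrees with $h$ at $b$. It is the sum of a convex function and a $c$-Lipschitz function. A subgradient $u$ of the convex part makes $(u,c)$ exact.

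(b) Let $Q'$ be the set of points of $Q$ with $\psi(p)>c\mu/2$ and $\|q\|_\infty\in J$, with a null set of nondifferentiability points removed. By (7), $h=F(\|q\|_\infty)+\psi(p)$ near each point of $Q'$. The gradient of $\|q\|_\infty$ is a unit vector, so

$$\|\nabla h(b)-\nabla g(b)\|\geqslant t\quad\text{on } Q'. \tag{9}$$

Since $\lambda=\nabla g(b)$, Lemma 1(c) gives $\pi(b,\lambda)\geqslant t$.

It remains to estimate the measure of $Q'$. As $\mu\leqslant1$, the condition $\psi(p)>c\mu/2$ holds on at least $2/5$ of $[-1,1]$. For $q$ uniform in $[-1,1]^{m-1}$, the variable $\|q\|_\infty$ has density $(m-1)r^{m-2}$. On $J\subset[1-1/m,1]$ this density is at least $m(1-1/m)^{m-1}\geqslant m/3$. The relative measure of $Q'$ is thus at least

$$\frac25\cdot\frac m3\cdot2nw=\frac2{15}\min\Big\{\frac{mnc\mu}t,1\Big\}\geqslant\frac1{30}\min\Big\{\frac{m\mu cM}{t^2},1\Big\}.$$

(c) Replace $f_0$ by $g$. This does not change the ordinary dual functions. The assertion follows from (9) and Lemma 1(c), applied to both problems. □

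Apply Theorem 5 with $2t$ in place of $t$. For $2c\leqslant t\leqslant M/4$ we obtain a problem with

$$\Pr\{\eta_c(b)\geqslant t\}\geqslant\frac1{120}\min\Big\{1,\frac{m\mu cM}{t^2}\Big\}.$$

In this range (6) is therefore sharp up to an absolute constant in $m$, $\mu$, $c$, $M$ and $t$ simultaneously. By part (c), no other rule that selects the multiplier from the ordinary dual function alone can avoid a penalty of order $t$ on $Q'$ for both problems.

For two constraints the same example can be split into small blocks. This shows that the dependence on $N$ in Corollary 2 is correct.

THEOREM 6. *Let $N\geqslant4$ be even and $0<c\leqslant t\leqslant\frac12$. There is a separable problem with $m=2$ and $N$ blocks that satisfies the assumptions of Corollary 2 with $\Delta=\Omega=4$ and $\theta=\frac13$. For this problem $\pi^*\leqslant c$ on $f(S)$, while $\pi(b,\lambda)\geqslant t$ on a subset of $Q$ of relative measure at least*
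$$\frac1{30}\min\Big\{1,\frac{6c}{Nt^2}\Big\}.$$

*Proof.* Take the function (8) with $m=2$, $M=1$, $\mu=3/N$ and $a=3$. We extend $F$ and $G$ evenly to $[-3,3]$; they remain convex.

The set $Z=\{q\mid F(q)=G(q)\}$ contains $\pm3$, and its gaps have length $2w\leqslant\mu$. For $0\leqslant j\leqslant N$ let $q_j$ be a point of $Z$ nearest to $-3+2\mu j$. Then $0<q_j-q_{j-1}\leqslant3\mu$.

Block $j$ has variables $(p_j,z_j)\in[0,2\mu]\times[0,q_j-q_{j-1}]$. Its constraint map is the identity, and its objective is

$$f_{0j}=\max\{\,G(q_{j-1}+z_j)-G(q_{j-1}),\ F(q_{j-1}+z_j)-F(q_{j-1})+\psi(p_j)\,\}.$$

Each block has diameter and oscillation at most $4\mu$. We claim that the least total cost subject to $\sum p_j=p+3$ and $\sum z_j=q+3$ equals $h(p,q)-G(-3)$.

For the lower bound, note that $q_0+z_1+\dots+z_{j-1}\leqslant q_{j-1}$. The increments of a convex function are nondecreasing, so

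$$\sum_j\big[G(q_{j-1}+z_j)-G(q_{j-1})\big]\geqslant G(q)-G(-3),$$

and the same holds for $F$. Moreover, $\psi$ is subadditive and $3\in2\mu\mathbb Z$, so $\sum\psi(p_j)\geqslant\psi(p)$. A sum of maxima is at least the maximum of the sums, and $F(-3)=G(-3)$. This proves the lower bound.

For the upper bound, let $q\in[q_{k-1},q_k]$. Take $z_j$ maximal for $j<k$, $z_k=q-q_{k-1}$, and $z_j=0$ for $j>k$. Choose $p_j\in\{0,2\mu\}$ for $j\neq k$ so that the remainder $p_k$ lies in $[0,2\mu]$. Since $F=G$ at every $q_j$, the costs telescope to $h(p,q)-G(-3)$.

The block problem thus has the perturbation function (8), up to a translation and an additive constant. Multiplying all data by $1/\mu=N/3$ gives the stated values of $\Delta$, $\Omega$ and $\theta$. The remaining assertions follow from the proof of Theorem 5. □

## 5. Summary

Suppose that the ordinary dual is solved first, and the modified subgradient method is then started at $(\lambda,0)$ with the stepsizes of Theorem 1(b). With one constraint the final penalty is at most $6\pi^*(b)$. With several constraints, $b\in\operatorname{int}K$ and $\pi^*(b)\leqslant c$, it is at most $6\pi^*(b)+3\eta_c(b)$, and Theorem 4 controls the last term for most $b$. In the problems of Theorem 5, for $b\in Q'$, no stepsizes lead from $(\lambda,0)$ to an exact pair with penalty below $t/2$, although penalty $c$ would suffice.

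REMARK 1. Theorem 3 and the first assertion of Corollary 1 hold for any norm in the penalty term, with the same proofs. The radii $\rho$ and $s$ are then measured in that norm, and multipliers in its dual.

REMARK 2. We have not determined whether (6) is sharp for thresholds $t<2c$. Nor do we claim sharpness of the version for integer right-hand sides, or of the dependence on $m$ in Corollary 2.
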